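# A Short Self-Contained Proof of the Rounding Guarantee for Multi-Agent Planning with Monotone Resource Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gordon et al. showed that many agents sharing resources can plan near-optimally by solving a Lagrangian relaxation to a given tolerance and then randomizing independently. The guarantee requires limited influence for each agent, a well-conditioned problem, and nondecreasing resource costs. Its published proof passes through a concentration lemma, which in turn cites the Hoeffding–Azuma inequality. We prove the guarantee from first principles, with the same constants and no auxiliary lemma. The only estimate needed is that the moment generating function of a variable bounded by $r$ in absolute value satisfies $M''\le r^2M$. This shortens the classical exponential-moment argument. We also show that the guarantee implies Hoeffding's inequality for variables in $[-1,1]$, so its concentration step cannot be replaced by a weaker bound, and that it can fail for non-monotone costs.**

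## I. Introduction

Vehicle fleets, rescue teams and crowds of visitors all consist of agents who could plan separately if they did not compete for resources. Prices restore this separation: once each resource has a price, every agent can optimize alone. The Subgradient Lagrangian Relaxation (SLR) algorithm of Gordon, Varakantham, Yeoh, Lau, Aravamudhan and Cheng [1] holds back a little of each resource, searches for good prices, and lets each agent draw a random plan whose mean is its average response. Theorem 1 of [1] states that, under influence limits, the resulting joint plan is near-optimal with high probability. Its proof also uses that resource costs are nondecreasing.

That proof is brief because its one substantial step is a citation. We ask how short the argument can be when nothing is cited. Our contributions are: (a) a complete proof of the theorem in two paragraphs, under the same assumptions, using only Taylor's theorem, Markov's inequality and a union bound; and (b) two examples, showing that the theorem contains Hoeffding's inequality on $[-1,1]$ and that monotonicity cannot be dropped.

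The simplification lies in the probabilistic step, and we measure it against earlier proofs with their dependencies written out. The overall plan, in which reserved resources absorb the rounding error, is that of [1]. A reader who takes Hoeffding's inequality for granted will save little.

## II. Background: Exponential Moments

The standard way to bound the tail of an independent sum is to apply Markov's inequality to its exponential, whose expectation factors over the summands [2]. The work lies in bounding each factor. For the Hoeffding–Azuma inequality [3], [4], this bound is Hoeffding's lemma, which has two usual proofs:

- The *chord proof* [3] centers the variable and bounds the exponential by a chord. It then changes variables to obtain the function $\ln(1-p+pe^h)-ph$, and bounds the second derivative of that function by $1/4$.
- The *change-of-measure proof* ([5, Lemma 2.2], [6, Lemma 1.8]) centers the variable and constructs an exponentially tilted distribution. It identifies a second derivative with the variance under that distribution, and proves that a variance is at most a quarter of the squared range.

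The second is the simplest earlier route that we know. However, the influence limits of [1] confine each agent's contribution to an interval that is symmetric about zero, and centering destroys this symmetry. If the contribution $Z$ is left uncentered, the second proof collapses to the pointwise inequality $Z^2\le r^2$. Neither the new distribution nor the variance bound is needed, and the constant is unchanged. No result of this section is assumed below.

## III. Multi-Agent Planning Problem

We recall the model of [1].

### A. Factored Structure

There are $n$ agents and $m$ resources. Agent $i$ selects a plan from $P_i=\{x_i\in X_i: A_ix_i=b_i\}$, and we write $P=P_1\times\dots\times P_n$. A joint plan $x$ consumes $y_j(x)=\sum_i\ell_{ij}^\top x_i$ units of resource $j$. Given a slack vector $\epsilon\ge0$, its value is

$$V_\epsilon(x)=\sum_{i=1}^n c_i^\top x_i-\sum_{j=1}^m f_j\big(\epsilon_j+y_j(x)\big). \tag{1}$$

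The true objective $V_p$ is the case $\epsilon=0$, and $V_t$ denotes the case where every $\epsilon_j$ equals $t$. The optimal values over $P$ are $V_\epsilon^*$, $V_p^*$ and $V_t^*$.

Each cost $f_j$ is a maximum of finitely many affine functions and is *nondecreasing*. In [1], monotonicity is invoked in the proof of the theorem but is not listed in its statement. It holds for the hinge losses used there, and Proposition 2 shows that it cannot be omitted.

### B. Influence Limit

Let $y_j^*$ be the consumption of resource $j$ in a fixed optimal plan. The first assumption (Eqs. 8–9 of [1]) is that, for some $U>0$ and all $i$, $j$ and $x_i\in X_i$,

$$|c_i^\top x_i|\le r_0:=\frac Un|V_p^*|,\qquad |\ell_{ij}^\top x_i|\le r_j:=\frac Un|y_j^*|. \tag{2}$$

The second (Eqs. 10–11 of [1]) is that, for some $\epsilon_{\max},\kappa,\Delta>0$ and all $\epsilon\in[0,\epsilon_{\max}]^m$,

$$V_\epsilon^*\ge V_p^*-\kappa\sum_j\epsilon_j-\Delta/n. \tag{3}$$

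## IV. Subgradient Lagrangian Relaxation

Fix a slack $t$. For $z,\lambda\in\mathbb R^m$, define

$$L(x,z,\lambda)=\sum_{i=1}^n c_i^\top x_i-\sum_{j=1}^m\Big[f_j(z_j)+\lambda_j\big(t+y_j(x)-z_j\big)\Big],$$

and let $V_d(\lambda)=\sup_{x\in P,\,z}L(x,z,\lambda)$ be the dual value. The choice $z_j=t+y_j(x)$ makes $L$ equal to $V_t(x)$, so

$$V_d(\lambda)\ge V_t^*\quad\text{for every }\lambda. \tag{4}$$

Let $\Lambda$ be the box in which each $\lambda_j$ lies between the smallest and largest slopes of $f_j$, and let $\Pi$ be the projection onto $\Lambda$. SLR starts at $\lambda^0=\Pi(0)$, which is $0$ for hinge losses. In iteration $k$ it takes a maximizer $(x^k,z^k)$ of $L(\cdot,\cdot,\lambda^{k-1})$, breaking ties arbitrarily. This maximization separates over agents and resources, and as in [1] we assume that the local problems can be solved. With a learning rate $\eta>0$, the prices are then updated by

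$$g_j^k=t+y_j(x^k)-z_j^k,\qquad \lambda^k=\Pi\big(\lambda^{k-1}+\eta g^k/\sqrt k\big).$$

The outputs $\bar x$ and $\bar\lambda$ are the averages of $x^k$ and $\lambda^k$ over $k=1,\dots,T$. We say that SLR has *run to tolerance $\gamma$* when the program with slack has duality gap

$$V_d(\bar\lambda)-V_t(\bar x)\le\gamma. \tag{5}$$

## V. Theoretical Results

We first prove the guarantee. The three propositions that follow it describe its scope and are not used in its proof.

The idea is to count negative utility as one more resource. The objective is then a nonincreasing function of $m+1$ sums, each with independent terms, and it suffices that none of these sums exceeds its mean by more than $t$.

**Theorem 1** (Gordon et al. [1]): *Assume that the costs $f_j$ are nondecreasing and that Eqs. 2–3 hold. Let $\bar x$ be the output of SLR with slack $t\in[0,\epsilon_{\max}]$, run to tolerance $\gamma$. Let $x_i\in P_i$ be independent random plans with $\mathbb E x_i=\bar x_i$, and put*

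$$\delta=e^{-nt^2/(2U^2|V_p^*|^2)}+\sum_{j=1}^m e^{-nt^2/(2U^2|y_j^*|^2)},$$

*where a term with a zero denominator is read as $0$. Then, with probability at least $1-\delta$,*

$$V_p(x)\ge V_p^*-\Delta/n-(\kappa m+1)t-\gamma.$$

In [1], the sum in $\delta$ appears as $m$ times a single term, with the index $j$ left free. Our sum is at most $m$ times its largest term, so it gives that form as well.

*Proof:* Put $\ell_{i0}=-c_i$ and $f_0(y)=y$, so that $V_p(x)=-\sum_{j=0}^m f_j(y_j(x))$. Say that $j\in\{0,\dots,m\}$ *overflows* if $y_j(x)>y_j(\bar x)+t$. If no index overflows, then monotonicity, Eqs. 4–5, and Eq. 3 give, in turn,

$$V_p(x)\;\ge\;V_t(\bar x)-t\;\ge\;V_t^*-\gamma-t\;\ge\;V_p^*-\Delta/n-(\kappa m+1)t-\gamma.$$

Now fix $j$. If $r_j=0$ then $j$ cannot overflow, so assume $r_j>0$. Let $Z_i=\ell_{ij}^\top x_i$ and $M_i(s)=\mathbb E e^{sZ_i}$. Since $|Z_i|\le r_j$, we may differentiate under the expectation, and $M_i''=\mathbb E[Z_i^2e^{sZ_i}]\le r_j^2M_i$. Hence

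$$(\ln M_i)''=M_i''/M_i-(M_i'/M_i)^2\le r_j^2. \tag{6}$$

At $s=0$ the function $\ln M_i$ has value $0$ and slope $\mathbb EZ_i$, so Taylor's theorem gives $\ln M_i(s)\le s\,\mathbb EZ_i+s^2r_j^2/2$. Note that $\sum_i\mathbb EZ_i=y_j(\bar x)$. With $s=t/(nr_j^2)$, Markov's inequality and independence yield

$$\mathbb P[j\text{ overflows}]\le e^{-s(y_j(\bar x)+t)}\prod_{i=1}^nM_i(s)\le e^{-st+ns^2r_j^2/2}=e^{-t^2/(2nr_j^2)}.$$

By Eq. 2, these bounds sum over $j$ to $\delta$. ■

One might hope to avoid exponential tail bounds altogether. The next proposition shows that every proof of Theorem 1 also proves one. Both it and Proposition 2 use instances with $m=1$ and

$$x_i=(w_i,1),\qquad P_i=X_i=[-1,1]\times\{1\},\qquad c_i=(0,v/n),\qquad \ell_{i1}=(1,0),$$

where $v>0$. Thus $V_p(x)=v-f_1(\sum_iw_i)$, and all plans tie at price $0$. We take $U=\kappa=\Delta=\gamma=1$ and $\epsilon_{\max}=t$.

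**Proposition 1:** *Theorem 1, with ties in SLR broken arbitrarily, implies Hoeffding's inequality on $[-1,1]$: if $Z_1,\dots,Z_n\in[-1,1]$ are independent, $\mu=\sum_i\mathbb EZ_i$ and $t>0$, then $\mathbb P[\sum_iZ_i>\mu+t]\le e^{-t^2/(2n)}$.*

*Proof:* Take $f_1(y)=K\max(0,y-\mu-t)$ with $K>0$. The plan with all $w_i=-1$ attains the largest possible value $v$ for every slack in $[0,t]$. So Eqs. 2–3 hold with $V_p^*=v$ and $y_1^*=-n$.

In its first iteration SLR may choose $w_i=\mathbb EZ_i$ and $z_1=\mu+t$. The price then stays at $0$ and the duality gap is $0$. Round by setting $w_i=Z_i$. Theorem 1 gives

$$\mathbb P\Big[K\Big(\sum_iZ_i-\mu-t\Big)>\tfrac1n+2t+1\Big]\le e^{-nt^2/(2v^2)}+e^{-t^2/(2n)}.$$

Let $v\to0$ and $K\to\infty$. ■

**Proposition 2:** *The conclusion of Theorem 1 can fail if a cost is convex and piecewise linear but not nondecreasing.*

*Proof:* Take $n=t=2$, $v=1$ and $f_1(y)=3|y-2|$. For each slack $\epsilon\in[0,2]$, a plan with $w_1+w_2=2-\epsilon$ has the optimal value $1$. So Eqs. 2–3 hold with $V_p^*=1$ and $y_1^*=2$.

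SLR may choose $w_1=w_2=0$ and $z_1=2$, and then stops with gap $0$. The deterministic rounding $x=\bar x$ has value $-5$. The theorem would promise a value of at least $-4.5$ with probability at least $1-e^{-4}-e^{-1}>0$. ■

Theorem 1 assumes, here as in [1], that the tolerance has been reached. For completeness, we check that every positive tolerance is reached. The argument is Zinkevich's [7], and we claim no novelty for it.

Choose each $z_j^k$ at a breakpoint of $f_j$, or at $0$ if $f_j$ is affine. Such a maximizer exists for every price in $\Lambda$. Let $G$ bound the Euclidean norm of $(t+y_j(x)-z_j)_{j=1}^m$ over $x\in P$ and all such $z$. By Eq. 2 we can take $G$ finite. Let $D$ be the diameter of $\Lambda$.

**Proposition 3:** *With these choices, after $T$ iterations,*

$$V_d(\bar\lambda)-V_t(\bar x)\le\frac{D^2/(2\eta)+\eta G^2}{\sqrt T}+\frac{GD}{T}.$$

*Proof:* Let $\lambda_j$ be the slope of a piece of $f_j$ that is active at $u_j=t+y_j(\bar x)$. Then $\lambda\in\Lambda$, and $f_j(z)+\lambda_j(u_j-z)\ge f_j(u_j)$ for all $z$. Therefore $\frac1T\sum_kL(x^k,z^k,\lambda)\le V_t(\bar x)$.

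Write $\eta_k=\eta/\sqrt k$ and $d_k=\|\lambda^k-\lambda\|^2\le D^2$. Since $\Pi$ does not increase distances,

$$V_d(\lambda^{k-1})-L(x^k,z^k,\lambda)=(\lambda-\lambda^{k-1})^\top g^k\le\frac{d_{k-1}-d_k}{2\eta_k}+\frac{\eta_kG^2}{2}.$$

By summation by parts and $\sum_k\eta_k\le2\eta\sqrt T$, the right sides total at most $(D^2/(2\eta)+\eta G^2)\sqrt T$.

On $\Lambda$, the function $V_d$ is a supremum of affine functions whose gradients have norm at most $G$, so it is convex and $G$-Lipschitz. Hence

$$V_d(\bar\lambda)\le\frac1T\sum_{k=1}^TV_d(\lambda^k)\le\frac1T\sum_{k=1}^TV_d(\lambda^{k-1})+\frac{GD}T.$$

Combining the three estimates proves the claim. ■

## VI. Related Work

The closest work is [1], to which the model, the algorithm, Theorem 1 and the deterministic chain of inequalities in its proof are due. Tightening constraints before rounding independently goes back to Raghavan and Thompson [8]. Rates for averaged primal iterates of dual subgradient methods, similar to Proposition 3, were given by Nedić and Ozdaglar [9].

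The tail bound inside our proof is Hoeffding's [3], and the exponential use of Markov's inequality is due to Bernstein and Chernoff [2]. Bounding the second derivative of the log moment generating function is the idea of the textbook proof in [5], [6]. Eq. 6 is what that proof reduces to on an interval symmetric about zero, and we do not claim it as a new inequality. Our point is that this special case suffices for the full theorem.

Other analyses of large separable nonconvex problems prove different guarantees. Bonnans et al. [10] also let agents randomize independently. They use McDiarmid's inequality and assume costs with Lipschitz gradients, which excludes hinge losses. Aubin and Ekeland [11] bound the duality gap through the Shapley–Folkman theorem. In that line of work, Vujanic et al. [12] recover feasible plans by tightening the resource vector, and Dubois-Taine et al. [13] recover plans through a Carathéodory decomposition. These methods construct particular solutions, whereas Theorem 1 covers every independent rounding with the prescribed means.
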